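# Fast Deployment of UAV Networks from $k$ Stations: Nearly Tight Complexity Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Duan asked how quickly $n$ Unmanned Aerial Vehicles (UAVs) with different speeds, altitudes and coverage radii can cover a line interval. For the maximum deployment delay, they gave an $O(n^2)$ algorithm when all UAVs leave one station at or beyond an end of the interval. They also proved NP-hardness using an unbounded number of stations. We study every fixed number $k$ of stations. For $k\ge2$, the problem is strongly NP-hard and needs time $2^{\Omega(n^{1-1/k})}$ in the sense that a $2^{o(n^{1-1/k})}$ algorithm would refute the Exponential Time Hypothesis. This holds with $k+1$ distinct radii, polynomially bounded integer data, and radii, speeds and altitudes that each vary by a factor of at most $1+\epsilon$. The exponent is correct up to a logarithmic factor: when the radii are polynomially bounded integers or take a bounded number of values, we find an optimal deployment in time $2^{O(n^{1-1/k}\log n)}$. With two distinct radii and any fixed $k$, we give a polynomial algorithm.

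## I. Introduction

A UAV that acts as a flying base station serves nobody until it reaches its hovering position. In an emergency, the relevant delay is therefore the arrival time of the last UAV needed to cover the target. Zhang and Duan [1] formulated this min-max problem for a road-like target and obtained three results on it. A greedy algorithm is optimal when all UAVs start from one location on one side of the target. The general problem is NP-hard. A fully polynomial time approximation scheme (FPTAS) exists if the UAVs must keep their initial left-to-right order.

Their hardness proof uses unboundedly many initial locations and radii. A real operator has a few stations and a few radio models. It is natural to hope that the single-station algorithm extends to a few stations, at least in pseudo-polynomial time, or that the order constraint can then be removed from the FPTAS.

We show that both hopes fail at two stations, and we determine how the difficulty grows with further stations. The range of a UAV is symmetric about its station, and the reflections in two stations compose to a translation. Thus $k$ stations supply $k-1$ translations, and the order along the target supplies one more direction. The problem on a line then behaves like a problem in $k$ dimensions.

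*Our main contributions are the following. The number $k$ of stations is fixed throughout, and no order constraint is imposed.*

- *Lower bound (Section IV):* For $k\ge2$, the min-max problem is strongly NP-hard and has no FPTAS unless P = NP. Under the Exponential Time Hypothesis (ETH), it has no $2^{o(n^{1-1/k})}$ algorithm. The hard instances have $k+1$ radii, polynomially bounded data and nearly identical UAVs.
- *Exact algorithms (Section V):*
  - If the radii are polynomially bounded integers or take a bounded number of values, time $2^{O(n^{1-1/k}\log n)}$ suffices.
  - With two distinct radii, polynomial time suffices. Hence two stations and three radii form the unique minimal hard case when both numbers are fixed.

## II. Related Work

For mobile sensors on a line with equal speeds, the min-max problem is polynomial for equal radii [2] and for arbitrary radii [3]. It is also polynomial for different speeds and equal radii [4]. Sensors in the plane correspond to equal speeds and different altitudes. That case is NP-hard for arbitrary radii [5], and approximation algorithms appear in [6].

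The closest work on few stations is by Bar-Noy, Rawitz and Terlecky [7]. In a battery model with fixed radii, they decide feasibility in polynomial time when all sensors start at the two ends of the barrier. They prove hardness when all start at one interior point. Such a single-station instance is only weakly hard (see Theorem 2). We know of no earlier strong NP-hardness result for this problem with a fixed number of stations, and of no earlier bound on how its exponent depends on $k$.

Elffers and de Weerdt [8] proved that single-machine scheduling with release times and deadlines is NP-complete for two non-unit job lengths. Our reduction shares their layout, in which a truth value travels along a section and each clause is checked across sections. Their windows have unboundedly many midpoints, whereas ours may have only $k$.

The exponent $1-1/d$ is familiar from geometric problems in $\mathbb R^d$ [9], [10], whose lower bounds also route formulas through grids. We borrow three further tools: permutation routing in product networks [11], the smallest-ball argument for separators as presented in [12], and the solution of monotone two-variable constraints [13], [14].

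## III. System Model and Problem Formulation

We use the line model of [1]. UAV $\mu_i$ has initial location $x_i$, radius $r_i>0$, altitude $h_i\ge0$ and speed $v_i>0$, all rational. The distinct values of $x_i$ are the *stations*. We choose a set $U$ of UAVs and their positions $y_i$ to solve

$$
\min\ \max_{i\in U}\frac{\sqrt{(y_i-x_i)^2+h_i^2}}{v_i}
\quad\text{s.t.}\quad
[0,\beta]\subseteq\bigcup_{i\in U}[y_i-r_i,\,y_i+r_i]. \tag{1}
$$

Unused UAVs stay on the ground, as in the algorithms of [1]. We assume $\sum_i 2r_i\ge\beta$ and denote the optimum by $T^*$.

Given a deadline $T$, discard every UAV with $v_iT<h_i$. Each remaining UAV has *reach* $R_i=\sqrt{v_i^2T^2-h_i^2}$. It can place an interval of *length* $\ell_i=2r_i$ anywhere in its *window*

$$
[a_i,b_i]=[x_i-R_i-r_i,\ x_i+R_i+r_i].
$$

The midpoint of a window is its station. A *cover* is a choice of such intervals whose union contains the target. The deadline is *feasible* if a cover exists.

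Let $\Sigma$ be the set of subset sums of the lengths. Then $|\Sigma|\le1+\sum_i\ell_i$ for integer lengths, and $|\Sigma|\le(n+1)^d$ for $d$ distinct radii. Constants in $O(\cdot)$ may depend on $k$ and $\epsilon$. By sparsification [15], ETH implies that 3-SAT with $M$ clauses has no $2^{o(M)}$ algorithm.

## IV. Lower Bound for Deployment from $k$ Stations

**Theorem 1.** *Fix $k\ge2$ and $0<\epsilon\le1/2$. Problem (1) with at most $k$ stations is strongly NP-hard, has no FPTAS unless P = NP, and has no $2^{o(n^{1-1/k})}$ algorithm under ETH. These statements hold for instances in which*

1. *all data are integers bounded by a polynomial in $n$;*
2. *there are at most $k+1$ distinct radii, all within a factor $1+\epsilon$;*
3. *the altitudes are equal and the speeds are within a factor $1+\epsilon$.*

*They also hold with the roles of speeds and altitudes exchanged in condition 3.*

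The reduction has three steps. Write $D=k-1$ and $[m]=\{0,\dots,m-1\}$, and let $e_i$ be the $i$-th unit vector.

### A. Satisfiability along grid lines

A *line formula of side $m$* has one Boolean variable for each point of $[m]^D$. Each clause contains two or three distinct variables on a common axis-parallel line, and its literals are all positive or all negative. Each variable occurs in at most six clauses. No clause uses a point $p$ with $p_D=m-1$.

**Lemma 1.** *A 3-SAT formula with $M$ clauses can be converted in polynomial time to an equisatisfiable line formula with $m^D=O(M)$.*

*Proof.* See Appendix A.

### B. Reformulation as a side assignment problem

We turn a line formula into a collection of items, each to be sent left or right. The items will later become UAVs.

**Cells.** Form a table with one row for each $p\in[m]^D$ and with $w=D(6m+1)+3$ columns. Column 1 is followed by $D$ consecutive *segments* of $6m+1$ columns each, and then by columns $w-1$ and $w$. The cell in row $p$ and column $j$ receives the number

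$$
s=w\sum_{i=1}^D p_im^{i-1}+j\in\{1,\dots,S\},\qquad S=m^Dw.
$$

Put $w_i=m^{i-1}w$. If $p_i>0$, cell $s-w_i$ is in the same column and in row $p-e_i$. If $p_i=0$, then either $s-w_i\le0$, or this cell is in the same column and in a row with $i$-th coordinate $m-1$.

**Items.** For each row $p$ and each $i$ with $p_i<m-1$, create the following items of *class* $i$. We also specify a *reference assignment* of sides.

- Each cell of segment $i$ holds four light items. The reference sends two to each side.
- If $i=D$, columns 1 and $w-1$ each hold one light and one heavy item. In column 1 the reference sends the light item left and the heavy item right. In column $w-1$ it does the opposite.

Let $K$ be one more than the number of items. A light item of class $i$ has weight $K^{i-1}$, and a heavy item has weight $K^{D-1}+K^D$. Any set of items has total weight below $K^{D+1}$. The base-$K$ digits of this total give the number of items of each class and the number of heavy items.

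An item of class $i$ in cell $s'$ is *due* at every $s\ge s'$ if it goes left, and at every $s\ge s'+w_i$ if it goes right. All items are due at $S$. Let $N_s$ and $W_s$ be the number and total weight of the left items due at $s$. Define $N'_s$ and $W'_s$ likewise for the right. Bars denote reference values.

Let $\delta^i_s$ be the number of left items of class $i$ in cells up to $s$, minus its reference value. Define $\eta_s$ in the same way for heavy items, and set both to zero for $s\le0$. Then

$$
\begin{aligned}
N_s+N'_s-\bar N_s-\bar N'_s&=\textstyle\sum_i(\delta^i_s-\delta^i_{s-w_i}),\\
W_s-\bar W_s&=\textstyle\sum_iK^{i-1}\delta^i_s+K^D\eta_s,\\
W'_s-\bar W'_s&=-\textstyle\sum_iK^{i-1}\delta^i_{s-w_i}-K^D\eta_{s-w_D}.
\end{aligned}\tag{2}
$$

**Tracks.** The *reading points* of a negative clause are its own points. Those of a positive clause are its points shifted by $e_D$. They lie on an axis-parallel line, and each line serves at most $6m$ clauses in this way.

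Assign the clauses served by a line in direction $i$ to distinct columns of segment $i$, avoiding its last column. The $m$ cells of the assigned column along that line form the *track* of the clause. Different tracks are disjoint. Set $\alpha_s=|C|-1$ in the first cell of the track of clause $C$, and $\alpha_s=0$ elsewhere.

**Tests.** Each cell has one test with an integer threshold $0\le\theta_s<K^{D+1}$. A left test fails if $W_s>\theta_s$, and a right test fails if $W'_s>\theta_s$. Let $f_s\in\{0,1\}$ indicate failure.

| Cell | Side | $\theta_s$ | Fails exactly when |
|---|---|---|---|
| Column $w-1$ | left | $\bar W_s$ | $W_s>\bar W_s$ |
| Column $w$ | right | $\bar W'_s$ | $W'_s>\bar W'_s$ |
| Reading point of a negative clause, on its track | left | $K^D(\lfloor\bar W_s/K^D\rfloor+1)-1$ | $\eta_s>0$ |
| Reading point of a positive clause, on its track | right | $K^D\lfloor\bar W'_s/K^D\rfloor-1$ | $\eta_{s-w_D}\le0$ |
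| Any other cell | left | $K^{D+1}-1$ | never |

The fourth threshold is nonnegative. Indeed, the reference sends the first heavy item of the variable's row right, and that item is due at $s$.

An assignment of sides is *valid* if $W_S=\bar W_S$ and

$$
\sum_{i=1}^D(\delta^i_s-\delta^i_{s-w_i})+f_s\le\alpha_s\qquad(1\le s\le S). \tag{3}
$$

The first heavy item of a row will encode a truth value. Along a track, (3) will telescope and say that not every literal is false.

**Lemma 2.** *A valid assignment exists if and only if the line formula is satisfiable.*

*Proof.* See Appendix B.

### C. Construction of the UAV network

Let $L=2K^{D+1}\lceil1/\epsilon\rceil$ and $P=16L$. All total weights and thresholds are below $L/2$. Put $\chi_s=0$ for a left test and $\chi_s=1$ for a right test.

We describe a UAV by its length and two *limits* $\lambda,\lambda'\ge0$. Its window is $[-L/2-\lambda,\ L/2+\lambda']$, so its station is $(\lambda'-\lambda)/2$.

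- One *anchor* has length $L$ and limits $0,0$.
- An item of class $i$ and weight $\omega$ in cell $s$ becomes a UAV of length $L+\omega$, with limits $(s+w_1)P$ and $(s+w_i)P$.
- Each cell $s$ has a group of *fillers* of length $L$, with limits
$$
\lambda_s=(s+w_1)P+\theta_s+\chi_s\tfrac L2,\qquad
\lambda'_s=sP+\theta_s+(1+\chi_s)\tfrac L2 .
$$

The number of fillers in groups $1,\dots,s$ is

$$
F_s=16(2s+w_1)+\chi_s-\bar N_s-\bar N'_s-\alpha_s. \tag{4}
$$

Each column holds items of at most one class, with at most four per cell. Thus $N_s,\bar N_s,\bar N'_s$ grow by at most 4 per step, and every group has positive size.

Class $i$ has station $(w_i-w_1)P/2$, and the anchor shares the station of class 1. All fillers have station $L/4-w_1P/2$. So there are $k$ stations. There are $D+2=k+1$ lengths, all in $[L,(1+\epsilon)L]$.

The target is $[-L/2-\Lambda,\ L/2+\Lambda']$, where

$$
\Lambda=(S+w_1)P+\bar W_S,\qquad \Lambda'=SP+L+\bar W'_S .
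$$

Since $\chi_S=1$ and $\alpha_S=0$, equation (4) gives $n=16(2S+w_1)+2=O(m^k)$. It also shows that the lengths sum exactly to the length of the target. Every cover is therefore a tiling that uses all UAVs.

**Lemma 3.** *These UAVs have a cover if and only if a valid assignment exists.*

*Proof.* See Appendix C.

*Proof of Theorem 1.* Translate the target to start at 0 and multiply all lengths by 4. Radii, stations and the required reaches $R_i$ are now integers. Every center in a tiling is an integer, so replacing $R_i$ by any number in $[R_i,R_i+1)$ does not change the set of covers.

Take $T=1$ and $H=\lceil(1+\max_iR_i)/\epsilon\rceil$. For equal altitudes, set $h_i=H$ and choose

$$
\sqrt{H^2+R_i^2}\le v_i<\sqrt{H^2+(R_i+1)^2}.
$$

For equal speeds, set $v_i=H$ and choose

$$
\sqrt{H^2-(R_i+1)^2}<h_i\le\sqrt{H^2-R_i^2}.
$$

Each range has length at least $1/(4H)$, so we can choose a multiple of $1/(4H)$. In either case the chosen values lie within a factor $1+\epsilon$. Multiplying all distances and speeds by $4H$ preserves the delays and makes all data polynomially bounded integers.

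By Lemmas 1–3, $T^*\le1$ exactly when the 3-SAT formula is satisfiable. This proves strong NP-hardness. Otherwise every tiling has a squared delay above 1, which is an integer divided by some $v_i^2$. Hence $(T^*)^2\ge1+1/\max_iv_i^2$, and an FPTAS would distinguish the two cases. Finally, $n^{1-1/k}=O(m^{k-1})=O(M)$, which gives the ETH bound. ∎

## V. Optimal Deployment from $k$ Stations

### A. Feasibility checking problem

**Lemma 4.** *In time polynomial in $|\Sigma|$ and the input length, we can list $O(n^2|\Sigma|)$ algebraic numbers of bounded degree, one of which is $T^*$.*

*Proof.* See Appendix D.

It remains to test each candidate deadline. Every comparison below involves only a bounded number of window endpoints, so it can be performed exactly in polynomial time [16].

Call a sequence of intervals a *chain* if the first starts at or before 0, each later one starts at or before the end of its predecessor, and the last ends at or after $\beta$. A chain covers the target: any target point lies in the first member that ends at or after it. An inclusion-minimal cover, sorted from left to right, is a chain.

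A *run* is a consecutive part of a chain in which each interval starts exactly where the previous one ends. A run with span $[c,c']$ is *rightward* if all its UAVs have $a_i\le c$. It is *leftward* if all have $b_i\ge c'$. Define

$$
Z=\{b\pm\sigma:\ b\in\{0,b_1,\dots,b_n\},\ \sigma\in\Sigma\}.
$$

**Lemma 5.** *If the deadline is feasible, some cover is a chain with increasing left endpoints that splits into at most $4k+2$ runs. Each run is rightward or leftward, and the endpoints of its span belong to $Z$.*

*Proof.* See Appendix E.

### B. Dynamic programming over two orders

Let $G$ be the graph on the UAVs formed by two paths. The *$b$-path* lists them by nondecreasing $b_i$, and the *$a$-path* lists them by nonincreasing $a_i$. Ties are broken by index. The number of stations controls the structure of this graph.

**Lemma 6.** *If the windows have at most $k$ midpoints, then $G$ has treewidth $O(n^{1-1/k})$.*

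*Proof.* Widen window $i$ on both sides by $i$ times a sufficiently small number. This preserves the midpoints and both paths, and removes all ties. Let the midpoints be $\xi_1,\dots,\xi_k$, with repetitions if necessary. Put $\Delta_j=2(\xi_1-\xi_j)$ and $b'_i=2\xi_1-a_i$. The $a$-path sorts the numbers $b'_i$, and

$$
b'_i-b_i\in\{0,\Delta_2,\dots,\Delta_k\}. \tag{5}
$$

For a closed interval $J$ and an integer $\rho\ge0$, define

$$
X(J,\rho)=J+\Big\{\sum_{j=2}^k z_j\Delta_j:\ z_j\in\mathbb Z,\ |z_j|\le\rho\Big\},\qquad
V(J,\rho)=\{i:b_i\in X(J,\rho)\}.
$$

Put $t=\lceil n^{1/k}\rceil+1$ and $\gamma=2^{-k-1}$. Fix any nonempty vertex set $Y$. We claim that deleting $O(n^{1-1/k})$ vertices leaves at most $(1-\gamma)|Y|$ vertices of $Y$ in each component.

Choose a shortest $J$ with $|V(J,t)\cap Y|\ge\gamma|Y|$. One exists because its endpoints can be restricted to a finite set. If $J$ is a point, then $\gamma|Y|\le(2t+1)^{k-1}$, and we simply delete $Y$.

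Otherwise, halve $J$ and halve each coefficient range $[-2t,2t]$. This writes $X(J,2t)$ as a union of $2^k$ sets $X(J',t)$ with $J'$ shorter than $J$. Therefore

$$
|V(J,2t)\cap Y|<2^k\gamma|Y|=|Y|/2.
$$

Each vertex belongs to $V(J,\rho+1)\setminus V(J,\rho-1)$ for at most two values of $\rho$. So for some $\rho\in\{t+1,\dots,2t-1\}$, this set has at most $2n/(t-1)$ vertices. Delete them. Call the vertices of $V(J,\rho-1)$ inner, and those outside $V(J,\rho+1)$ outer.

By (5), both $b_i$ and $b'_i$ lie in $X(J,\rho)$ for an inner vertex, and neither does for an outer vertex. An edge from an inner to an outer vertex thus joins consecutive numbers of one sorted list across a boundary point of $X(J,\rho)$. This set is a union of at most $(4t)^{k-1}$ intervals, so there are $O(t^{k-1})$ such edges. Delete one endpoint of each.

Every component is now entirely inner or entirely outer. Inner components contain less than half of $Y$. Outer components miss $V(J,t)\cap Y$. This proves the claim.

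Apply the claim $O(1)$ times, each time to the part of $Y$ in the component containing most of it. Then no component contains more than half of $Y$. A graph in which every $Y$ has such a separator of size at most $s$ has treewidth $O(s)$, by a theorem of Robertson and Seymour (see [17]). ∎

Fix a list of spans, each marked rightward or leftward. A rightward run can be sorted along the $b$-path without violating a window. Its members up to $i$ in that order all ended by $b_i$, so their total length fits between $c$ and $b_i$. Symmetrically, a leftward run can be laid from right to left along the $a$-path.

Give each UAV $i$ a *state* that records the run it joins, if any, and one load in $\Sigma$ for each run. The load is the total length of the run's members up to and including $i$. It is taken along the $b$-path for a rightward run and along the $a$-path for a leftward run. Impose the following constraints.

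1. Loads start from zero and are updated correctly along the relevant path. The final load of a run with span $[c,c']$ is $c'-c$.
2. If $i$ joins a rightward run and its load there is $\sigma$, then $a_i\le c$ and $c+\sigma\le b_i$.
3. If $i$ joins a leftward run and its load there is $\sigma$, then $b_i\ge c'$ and $c'-\sigma\ge a_i$.

These constraints are satisfiable exactly when the spans can be filled by runs of the marked types. Each involves one vertex or one edge of $G$.

> **Algorithm 1: Optimal deployment from $k$ stations**
>
> 1. Process the candidate deadlines of Lemma 4 in increasing order.
> 2. For each deadline, compute the windows and a tree decomposition of $G$.
> 3. Enumerate all chains of at most $4k+2$ marked spans with endpoints in $Z$.
> 4. For each chain, solve constraints 1–3 by dynamic programming on the decomposition.
> 5. Return the first deployment found.

**Theorem 2.** *For fixed $k\ge1$, Algorithm 1 solves problem (1) in time $(n|\Sigma|)^{O(n^{1-1/k})}$ times a polynomial in the input length. The first factor is $2^{O(n^{1-1/k}\log n)}$ if the radii are polynomially bounded integers or take a bounded number of values.*

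*Proof.* Correctness follows from Lemmas 4 and 5. There are $(n|\Sigma|)^{O(k)}$ choices of deadline and spans. Each vertex has at most $(4k+3)|\Sigma|^{4k+2}$ states. A graph of treewidth $t$ has a decomposition of width $O(t)$ computable in time $2^{O(t)}n^{O(1)}$ [18, Ch. 7]. The dynamic program stores one entry for each choice of states in each bag. Lemma 6 gives the stated bound. ∎

The dependence on $|\Sigma|$ cannot be dropped even for $k=1$, unless P = NP. Following the idea of [7], pin one UAV at a station in the middle of the target. Give the others large windows and lengths that sum to the uncovered length. Feasibility is then the Partition problem. In particular, the remark in [1] that an interior station can be handled by splitting the target does not give a polynomial algorithm, since the fleet must also be split.

### C. Optimal deployment with two coverage radii

With two lengths, a chain of known runs is determined by an interleaving of long and short intervals. The feasible interleavings are described by monotone constraints.

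**Theorem 3.** *With at most $k$ stations and at most two distinct radii, problem (1) is solvable in time $n^{O(k)}$ times a polynomial in the input length.*

*Proof.* See Appendix F.

Theorems 1–3 give the following classification.

**Corollary 1.** *Fix $k,d\ge1$. Problem (1) with at most $k$ stations and at most $d$ distinct radii is polynomial if $k=1$ or $d\le2$. It is strongly NP-hard otherwise.*

## VI. Conclusion

For every fixed $k\ge2$ and polynomially bounded integer radii, the best running time for min-max deployment from $k$ stations has exponent $n^{1-1/k}$, up to a logarithmic factor and assuming ETH. Unless P = NP, neither the exact single-station result nor the order-preserving FPTAS of [1] extends to the unrestricted problem with two stations and three nearly equal radii.

We have not removed the logarithmic gap. We also leave open the exponent for three radii and more than two stations, and the case of two radii with an unbounded number of stations.

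## Appendix A: Proof of Lemma 1

Assume that each clause has exactly three literal occurrences, repeating a literal if needed. Let $m_0$ be the least multiple of 3 with $m_0^D\ge6M$.

Every permutation of $[m_0]^D$ is a product of $2D-1$ permutations that change only coordinates $1,2,\dots,D,\dots,2,1$, respectively [11]. To see this for $D>1$, represent each point by an edge from its source line to its destination line in direction 1. The resulting bipartite multigraph is $m_0$-regular, so it has a proper edge coloring with $m_0$ colors, computable in polynomial time. Set each first coordinate to its color, recurse within the hyperplanes, and finally correct the first coordinates.

Place disjoint copies $B_0,\dots,B_{2D-1}$ of $[m_0]^D$, starting at the origin. Obtain $B_t$ by shifting $B_{t-1}$ by $m_0$ in the coordinate changed at step $t$. All copies fit in $[3m_0]^D$. Take $m=3m_0+1$.

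To *link* variables $y,y'$ means to add $(y\lor y')$ and $(\neg y\lor\neg y')$, which forces opposite values. Add the following clauses.

- In $B_0$, give each original clause three consecutive points in direction 1, one per literal occurrence. Add the positive clause on these points.
- Along a Hamiltonian grid path of $B_{2D-1}$, give each original variable with $c$ occurrences $2c$ consecutive points. Link consecutive points in this group. They represent the variable and its negation alternately.
- Choose a permutation that sends each literal occurrence to a point representing the negation of that literal. Factor it as above, and link each point of $B_{t-1}$ to its image in $B_t$.

Each route has an odd number of links, so each occurrence in $B_0$ receives the value of its literal. The other routes start at points in no positive three-clause and impose no further restriction. The formulas are therefore equisatisfiable. Every clause is axis-parallel, each variable occurs at most six times, and $m^D=O(M)$. ∎

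## Appendix B: Proof of Lemma 2

**From a valid assignment to a satisfying assignment.** Since $W_S=\bar W_S$, uniqueness of digits gives $\delta^i_S=\eta_S=0$. The last $m^{i-1}$ rows contain no class-$i$ items, so $\delta^i$ vanishes there. Likewise, $\eta$ vanishes in the last $m^{D-1}$ rows. Telescoping over any entire column gives

$$
\sum_s(\delta^i_s-\delta^i_{s-w_i})=0,\qquad \sum_s(\eta_s-\eta_{s-w_D})=0. \tag{6}
$$

Sum (3) over column $w-1$, and separately over column $w$. By (6), no test in either column fails. Column $w$ holds no items, so both $W_s\le\bar W_s$ and $W'_s\le\bar W'_s$ hold throughout column $w$. By (2) and (6), these deviations sum to zero over the column. Hence each is zero, and

$$
\delta^1_s=\dots=\delta^D_s=\eta_s=0\quad\text{at the end of every row.} \tag{7}
$$

It follows that $\delta^i$ vanishes in every row with $p_i=m-1$. For $i<D$, it also vanishes outside segment $i$.

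In column 1, inequality (3) now gives $\delta^D_s\le\delta^D_{s-w_D}$. Along each line in direction $D$, these values start at most 0, never increase, and end at 0. So $\delta^D$ vanishes in column 1, and therefore in segments $1,\dots,D-1$. In segment $i$, only the $i$-th term of the sum in (3) can be nonzero.

For $p_D<m-1$, let $\varphi(p)=1$ if the heavy item in column 1 of row $p$ goes left, and let $\varphi(p)=0$ otherwise. By (7), $\eta_s=\varphi(p)$ in all segments of row $p$. Thus the test at a reading point fails exactly when its literal is false.

Sum (3) along the track of a clause $C$ in segment $i$. The differences telescope to $\delta^i_{\rm last}-\delta^i_{{\rm first}-w_i}$. Each of these two indices is either nonpositive or in a row with $i$-th coordinate $m-1$, so both terms vanish. At most $|C|-1$ tests on the track fail. Hence $\varphi$ satisfies $C$.

**From a satisfying assignment to a valid assignment.** Let $\varphi$ satisfy the formula. In each row with $p_D<m-1$ and $\varphi(p)=1$, exchange the reference sides of the light and heavy items in columns 1 and $w-1$. This leaves the class counts unchanged. It gives $\eta_s=\varphi(p)$ in the segments and $\eta_s=0$ in the last two columns. The tests at reading points again fail exactly for the false literals.

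On the track of $C$ in segment $i$, except in its last cell, prescribe

$$
\delta^i_s=|C|-1-\#\{\text{failed tests on the track up to and including }s\}.
$$

Prescribe $\delta^i_s=0$ everywhere else. All values lie in $\{0,1,2\}$, since $C$ is satisfied. They are realized by sending $2+\delta^i_s-\delta^i_{s-1}$ of the four items left in each occupied cell of segment $i$. Rows without class-$i$ items have prescribed value zero, as does the last column of the segment.

All deviations vanish in the last two columns. So their tests pass and $W_S=\bar W_S$. Off the tracks, both sides of (3) are zero. On a track, (3) is an equality except possibly in the last cell. There it says that at most $|C|-1$ tests fail, which is true. ∎

## Appendix C: Proof of Lemma 3

Suppose that $A_s$ fillers of groups $1,\dots,s$ go left and $A'_s=F_s-A_s$ go right. Consider the inequalities

$$
(A_s+N_s)L+W_s\le\lambda_s,\qquad (A'_s+N'_s)L+W'_s\le\lambda'_s. \tag{8}
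$$

Since $0\le W_s,W'_s,\theta_s<L/2$, dividing by $L$ and rounding down shows that (8) is equivalent to

$$
A_s+N_s\le16(s+w_1)-(1-\chi_s)f_s,\qquad
A'_s+N'_s\le16s+\chi_s-\chi_sf_s. \tag{9}
$$

By (2) and (4), the sum of the two inequalities in (9) is exactly (3).

**From a cover to a valid assignment.** The cover is a tiling, and the anchor occupies $[-L/2,L/2]$. Every other UAV lies on one side of it. The left tiles have total length $\Lambda$. Reducing modulo $L$ gives $W_S=\bar W_S$.

On the left, the items due at $s$ and the fillers of groups up to $s$ all have limits at most $\lambda_s$. On the right, the corresponding limits are at most $\lambda'_s$. These tiles have disjoint interiors, so (8) holds. Hence (3) holds.

**From a valid assignment to a cover.** Define $A_s$ by equality in the first part of (9). Put $A'_s=F_s-A_s$ and $A_0=A'_0=0$. Inequality (3) gives the second part of (9). Explicitly,

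$$
A'_s=16s+\chi_s+(1-\chi_s)f_s+N_s-\bar N_s-\bar N'_s-\alpha_s .
$$

Thus $A_s-A_{s-1}\ge16-1-4$ and $A'_s-A'_{s-1}\ge16-1-4-4-2$. These numbers split each filler group with at least two fillers on each side.

Lay tiles outward from the anchor on both sides, without gaps. For $s=1,\dots,S$, first lay the items that become due at $s$, and then the fillers of group $s$.

The fillers respect their limits by (8). Each newly due item is followed by at least two fillers. Its distance from the anchor, measured to its far end, is therefore at most

$$
\lambda_s-2L<(s+w_1)P\ \text{ on the left},\qquad
\lambda'_s-2L<sP\ \text{ on the right}.
$$

The right-hand sides are precisely its limits on those sides. Every window contains the anchor's interval, so all tiles lie in their windows.

Since $\chi_S=1$, the left tiles have total length $(S+w_1)P+W_S=\Lambda$. The remaining tiles have total length $\Lambda'$. The target is covered. ∎

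## Appendix D: Proof of Lemma 4

Fix a sequence $i_1,\dots,i_q$ of UAVs that can reach their altitudes by time $T$. Put $E_0=0$ and $E_t=\min(E_{t-1}+\ell_{i_t},\,b_{i_t})$. By induction, the $t$-th interval of any chain in this order ends at or before $E_t$. Such a chain exists exactly when $E_{t-1}\ge a_{i_t}$ for every $t$ and $E_q\ge\beta$. In that case the intervals $[E_t-\ell_{i_t},E_t]$ form one.

Expanding the minima turns these conditions into inequalities $b+\sigma\ge a$, where $b\in\{0,b_1,\dots,b_n\}$, $a\in\{\beta,a_1,\dots,a_n\}$ and $\sigma\in\Sigma$. Each function $b+\sigma-a$ is either constant or continuous and strictly increasing in $T$.

The least feasible deadline for the sequence is therefore some $h_i/v_i$ or the unique root of one nonconstant function. There are $O(n^2|\Sigma|)$ such numbers over all sequences. Each equation contains at most two square roots, so its root has bounded degree and can be isolated in polynomial time [16]. The set $\Sigma$ is computed by adding the lengths one at a time. ∎

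## Appendix E: Proof of Lemma 5

Among covers with the fewest UAVs, take one that minimizes $\sum_i|y_i-x_i|$. It exists by compactness. Sort it from left to right. By minimality, both endpoints increase strictly and no point lies in three intervals. At most $2k$ intervals contain a station. Make each of them a run by itself, which is rightward.

Every other interval lies in one of at most $k+1$ components of the line with the stations removed. The intervals in one component are consecutive in the chain. Call one *rightbound* if its station is to the left of the component, and *leftbound* otherwise.

Suppose that a leftbound interval is immediately followed by a rightbound one in the same component. Reflect both about the midpoint of their union. The union is unchanged, and both move strictly closer to their stations, a contradiction. So the rightbound intervals come first.

If two consecutive rightbound intervals overlap in more than a point, move the first slightly left. Their union only grows and the movement decreases, again a contradiction. The leftbound case is symmetric. Each component thus contains at most one rightward run and one leftward run. There are at most $2k+2(k+1)$ runs in total.

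Now process the runs from left to right. Slide each to the right, possibly by zero, until one of two events occurs:

- its start equals the end of the preceding run, or equals 0 if it is the first run;
- an endpoint of one of its intervals equals some $b_i$.

The sequence remains a chain. No endpoint passes any $b_i$, so all windows and run types are preserved.

By induction, each run ends at $b+\sigma$, where $b\in\{0,b_1,\dots,b_n\}$ and $\sigma$ sums distinct UAVs from this run and earlier runs. It starts at the previous run's end, at 0, or at some $b_i-\sigma'$ with $\sigma'\in\Sigma$. Both endpoints of its span belong to $Z$.

Finally, if an interval started at or before the start of its predecessor, deleting the predecessor would leave a chain with fewer UAVs. So the left endpoints still increase. ∎

## Appendix F: Proof of Theorem 3

Let the lengths be $\ell>\ell'$, called long and short; one kind may be absent. Here $|\Sigma|\le(n+1)^2$, so Lemma 4 leaves polynomially many deadlines. Fix one.

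For each run in Lemma 5, guess its start and its numbers of long and short intervals. Check that the resulting spans form a chain. Also guess how many UAVs of each station and length are used, with totals matching the runs. Windows from one station are nested, so we may use those with the largest windows. There are $n^{O(k)}$ guesses. It remains to order the *slots* within each run and to match the chosen UAVs to them.

**Slot order.** Number the long slots $1,\dots,q$ in chain order, and number the short slots separately. Let $u_i$ count the short slots before long slot $i$. Let $u'_j$ count the long slots before short slot $j$. Restrict each variable to the integer range allowed by the run containing its slot. Require

$$
u_i\ge j\iff u'_j<i\qquad\text{for all }i,j. \tag{10}
$$

This implies $u_i\le u_{i+1}$, because $u_i\ge j$ gives $u'_j<i+1$ and hence $u_{i+1}\ge j$. The solutions of (10) are therefore exactly the interleavings that respect the runs.

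The start $c_i$ of long slot $i$ is a known constant plus $\ell'u_i$. The start $c'_j$ of short slot $j$ is a known constant plus $\ell u'_j$. As Lemma 5 permits, require

$$
c_i\le c_{i+1},\qquad c'_j\le c'_{j+1}. \tag{11}
$$

**Matching.** For window endpoints $a,b$, let $N(a,b)$ count the chosen long UAVs whose windows lie in $[a,b]$. The long UAVs can be matched to the long slots exactly when every such $[a,b]$ contains at least $N(a,b)$ long slots.

Necessity is clear. For sufficiency, the condition gives each UAV an admissible slot, and (11) makes its admissible slots consecutive. The admissible slots of a minimal set violating Hall's condition would form a single range. That range consists exactly of the slots inside $[\min a_i,\max b_i]$, with the extrema taken over the set. This contradicts the condition.

Set $c_0=-\infty$ and $c_i=+\infty$ for $i>q$. For $N=N(a,b)\ge1$, the condition is equivalent to

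$$
c_i<a\ \Longrightarrow\ c_{i+N}+\ell\le b\qquad(0\le i\le q). \tag{12}
$$

Indeed, (12) at the last index with $c_i<a$ supplies $N$ slots inside $[a,b]$. Conversely, any index with $c_i<a$ precedes all slots inside $[a,b]$. Impose (12) and its analogue for short slots.

**Monotonicity.** Use $u_i$ and $-u'_j$ as the variables. Every constraint can be written as one or two inequalities $g(X)\le g'(Y)$, where $X,Y$ are variables and $g,g'$ are nondecreasing or constant. With brackets denoting indicators:

- (10) is $[u_i\ge j]=[-u'_j>-i]$.
- (11) is $c_i\le c_{i+1}$ and $-c'_{j+1}\le-c'_j$.
- (12) is $[c_{i+N}+\ell>b]\le[c_i\ge a]$.
- Its short analogue is $[c'_j<a]\le[c'_{j+N}+\ell'\le b]$.

Start every variable at its least value. While some inequality is violated, increase its variable $Y$ by one. Reject if $Y$ is already at its largest value or the right side is constant.

The current values never exceed those of any solution $(X^*,Y^*,\dots)$. A violation gives $g'(Y^*)\ge g(X^*)\ge g(X)>g'(Y)$, and hence $Y^*>Y$. The procedure therefore finds a solution whenever one exists, after $O(n^2)$ increments. Two bipartite matchings then give the deployment. ∎
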